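# A Sharp Bound on the Value of Banking in Nonprofit Operations with IFRA Demand

Claude

*Autonomous unpublished manuscript*

Keywords: **Operating Reserves, Capacity Allocation, Dynamic Pricing, Performance Guarantee, Nonprofit.**

## Abstract

A nonprofit that funds its mission from paying customers must repeatedly decide how much capacity to offer them, what to charge, and how much to keep in the bank. Numerical experiments of de Véricourt and Lobo suggest that banking matters little. We determine how much it can matter. We assume that demand at each price has an increasing failure rate on average (IFRA), and that the bank pays at most the social discount rate.

Suppose that the infinite-horizon value function without banking is concave. We prove that an organization that never banks, but has $e/2\approx1.36$ times as much demand, does at least as well as the best joint pricing, capacity and banking policy, from every initial asset level. In the original market it therefore obtains at least a fraction $2/e$ of the optimal social impact. Concavity holds for a fixed price and for constant-elasticity demand. For arbitrary dependence of demand on price, the result holds if the organization that does not bank may use two prices per period. The constant is best possible, already for a fixed price and uniform demand. We also find sharp constants for a myopic policy under a family of tail conditions, when the price is fixed or the initial assets cover the newsvendor capacity.

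# 1 Introduction

Money that a nonprofit holds in reserve is withheld from the people it exists to serve. Without reserves, however, one period of weak sales can shrink the commercial operation that pays for the mission, and rebuilding it takes time. How much social impact is at stake in this choice?

De Véricourt and Lobo (2005) introduced a model in which the question can be posed precisely. In each period an organization divides its assets among mission customers (M-customers), perishable capacity for revenue customers (R-customers), and a risk-free account. It also sets the price for R-customers, whose demand is random. The objective is the expected discounted number of M-customers served.

They proved that a threshold policy is optimal in two cases: with banking at a fixed price, and with pricing but no banking under a failure-rate condition. They left the joint problem open. To justify omitting the bank from the pricing model, they showed that banking is useless over short horizons at a fixed price, and they observed gains of about 4% or less in numerical examples. The relevance of their pricing policy thus depends on a claim for which no general bound was available: that little is lost by never banking.

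We prove such a bound, with the best constant. Let $V(a)$ be the optimal infinite-horizon impact in the joint problem with initial assets $a$, and let $U(a)$ be the optimal impact without banking. Assume that demand is IFRA at each price and that interest does not exceed the social discount rate. Our main result, Theorem 2, states that if $U$ is concave, then

$$V(a)\le \frac e2\,U\!\left(\frac{2a}{e}\right)\qquad\text{for all }a\ge0 .$$

The right side is the impact of an organization with the same assets, no bank, and $e/2$ times the demand. So a 36% larger market is worth at least as much as any reserve policy, and banking raises impact by at most 36%.

We verify concavity for both demand models of de Véricourt and Lobo, with any IFRA noise. If the organization without a bank may split a period between two prices, the result needs neither concavity nor any regularity in how demand depends on price. With one price per period and only concave expected revenue, we prove the weaker ratio $2/(1-e^{-2})\approx2.31$, for every horizon.

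The constant $e/2$ is approached with a fixed price and the same uniform distribution that produced the 4% figure, when margins are thin and the organization is patient. Banking is therefore not negligible in general. Without a restriction on the lower tail of demand its value is unbounded. Its value is also unbounded, even with deterministic demand, if there is one price per period and no concavity assumption.

When demand is less variable, more can be said. Suppose that the cumulative hazard of demand, divided by $x^k$, is non-decreasing. Suppose also that the price is fixed or that the initial assets cover the newsvendor capacity. Then a myopic policy with a single price and no reserves is within the sharp factor $ke^{1/k}/(k+1)$ of optimal, for every horizon (Theorem 1). This factor is about $1.099$ for $k=2$ and $1.027$ for $k=4$.

Berenguer and Shen (2020) survey nonprofit operations. Related models of self-financed firms include Chao, Chen, and Wang (2008), Li, Shubik, and Sobel (2013), and Katehakis, Melamed, and Shi (2016). Cash buffers are central to the dividend problems of Jeanblanc-Picqué and Shiryaev (1995), Radner and Shepp (1996), and Pierre, Villeneuve, and Warin (2016). This literature mainly characterizes optimal policies. We know of no earlier bound on the value of reserves in the present model that is uniform over its parameters.

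Our guarantees are in the spirit of those for static pricing of reusable resources (Besbes, Elmachtoub, and Sun 2022; Elmachtoub and Shi 2023), where capacity is not financed from past revenue. The comparison of a simple policy in a larger market with an optimal policy in the original one follows Bulow and Klemperer (1996). The comparison of IFRA with exponential distributions is classical (Barlow and Proschan 1975). Our main new tool is Lemma 3. It shows that, for every increasing concave utility, the gain from staking part of one's wealth is at most the best gain from staking all of some smaller wealth in a market $e/2$ times as large.

Section 2 presents the model and analyzes the myopic policy. Section 3 proves the main result, and Section 4 gives worst cases. Section 5 treats other demand functions and lists open questions. Section 6 concludes.

# 2 Resource Allocation with Banking and Pricing

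## 2.1 The Model

Prices are chosen from a set $\mathcal P\subset(0,\infty)$. Demand at price $p$ is a nonnegative random variable $D_p$, drawn independently in each period. We write $x\wedge y$ for the minimum of $x$ and $y$.

In period $t=0,1,\dots$ the organization holds assets $a_t$. It chooses a price $p_t$, a capacity $y_t\ge0$ and a deposit $z_t\ge0$, with $y_t+z_t\le a_t$. The remainder serves M-customers at one unit of impact per unit of assets, and

$$a_{t+1}=p_t(y_t\wedge D_{p_t})+\beta z_t .$$

The social discount factor is $\alpha\in(0,1)$, and we assume $0\le\beta\le1/\alpha$ throughout. The one-period profit is

$$\pi_p(y)=\alpha p\,E(y\wedge D_p)-y ,$$

and we assume that $\bar\pi=\sup_{p,y}\pi_p(y)$ is finite.

With $n$ periods to go before all remaining assets are spent on the mission, the optimal impact satisfies $V_0(a)=a$ and

$$V_{n+1}(a)=\sup_{p,\ y+z\le a}\Big\{a-y-z+\alpha E\,V_n\big(p(y\wedge D_p)+\beta z\big)\Big\}.\tag{1}$$

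Define $U_n$ in the same way with $z=0$. Both $V_n(a)-a$ and $U_n(a)-a$ are nonnegative and non-decreasing in $a$ and in $n$. By telescoping, the expected impact of any $n$-period policy is

$$a+\sum_{t<n}\alpha^tE\big[\pi_{p_t}(y_t)-(1-\alpha\beta)z_t\big].\tag{2}$$

Hence the infinite-horizon values $V=V_\infty=\lim V_n$ and $U=U_\infty=\lim U_n$ are finite. If every demand is multiplied by $c$, the value without banking becomes $cU(a/c)$.

For $k>0$, say that a demand $D$ with tail $G(x)=\Pr(D>x)$ satisfies **condition $A_k$** if

$$-x^{-k}\log G(x)\ \text{ is non-decreasing on }(0,\infty),$$

where the value $+\infty$ is allowed. The model satisfies $A_k$ if every $D_p$ does. Condition $A_1$ is the IFRA property. It holds for all distributions with increasing failure rate, including uniform, exponential and truncated normal distributions. Under $A_k$, either $D=0$ almost surely or $D>0$ almost surely. Set

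$$c_k=\frac{k\,e^{1/k}}{k+1},\qquad\text{so that } c_1=\frac e2 .$$

We use two standard tools. The first is Chebyshev's association inequality: two non-decreasing functions of the same random variable have nonnegative covariance. The second is the increasing concave order. For nonnegative variables, write $X\succeq Y$ if $E(x\wedge X)\ge E(x\wedge Y)$ for all $x$. This is equivalent to $Ef(X)\ge Ef(Y)$ for all non-decreasing concave $f$ (Shaked and Shanthikumar 2007, Chapter 4).

## 2.2 The myopic policy

Fix a demand $D$ with tail $G=1-F$ and a number $P>1$, which will be the discounted price $\alpha p$. Write $\varepsilon=P-1$, $L=\log P$, and

$$\pi(y)=P\,E(y\wedge D)-y=\int_0^y(PG(u)-1)\,du .$$

Let $y^\circ$ be the smallest maximizer of $\pi$, that is, the newsvendor capacity. For independent copies $D_1,D_2,\dots$ of $D$, define

$$M=\inf_{j\ge1}P^jD_j,\qquad \Phi(u)=\Pr(M>u),\qquad g(y)=E\,\pi(y\wedge M).$$

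One may think of $y\wedge M$ as the steady-state capacity of an organization that aims for $y$ and has no reserves. If $D$ is independent of $M$, then

$$P(M\wedge D)\ \text{ has the same law as }M.\tag{3}$$

Consequently,

$$g(y)=\int_0^y\Phi(u)(PG(u)-1)\,du=\int_y^{Py}\Phi(u)\,du.\tag{4}$$

Let $W_\lambda$ have tail $\exp(-\lambda x^k)$, with $W_0=\infty$. Denote the corresponding functions by $\pi^\lambda$, $\Phi^\lambda$ and $g^\lambda$. In particular,

$$\Phi^\lambda(u)=\exp\big(-\lambda u^k/(P^k-1)\big).$$

**Lemma 1** *Assume $A_k$ and let $0<y\le y^\circ$. There is $\lambda\in[0,L/y^k]$ such that $E(y\wedge D)=E(y\wedge W_\lambda)$. For this $\lambda$,*

$$E(x\wedge D)\ge E(x\wedge W_\lambda)\ \text{ for }x\le y,\qquad E(x\wedge D)\le E(x\wedge W_\lambda)\ \text{ for }x\ge y,$$

*and $g(y)\ge g^\lambda(y)$.*

**Proof.** Since $G>1/P$ on $[0,y)$, condition $A_k$ gives $G(x)\ge\exp(-L(x/y)^k)$ there. The existence of $\lambda$ follows by continuity.

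By $A_k$, the difference $G(x)-\exp(-\lambda x^k)$ is positive on an initial interval $(0,x_0)$, possibly empty, and nonpositive after $x_0$. Its integral over $[0,y]$ is zero, so $x_0<y$. This gives the two inequalities.

It follows that $\pi\ge\pi^\lambda$ on $[0,y]$ and that $y\wedge D\succeq y\wedge W_\lambda$. Also, $\pi^\lambda$ is concave and non-decreasing on $[0,y]$ because $\lambda y^k\le L$. The quantity $\pi^\lambda(y\wedge\min_{j\le n}P^jD_j)$ is therefore a non-decreasing concave function of each $y\wedge D_j$. Replace the $D_j$ one at a time by independent copies of $W_\lambda$, and let $n\to\infty$. ■

**Lemma 2** *Under $A_k$, $\pi(y)\le c_k\,g(y)$ for all $0\le y\le y^\circ$.*

**Proof.** By Lemma 1 it suffices to treat $W_\lambda$. The cases $y=0$ and $\lambda=0$ are immediate. Otherwise rescale demand so that $\lambda=L$ and $y\le1$. Since $P^k-1\ge kL$, we have $\Phi^\lambda(u)\ge e^{-u^k/k}$.

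By (4), $g^\lambda(y)/\pi^\lambda(y)$ is the average of $\Phi^\lambda$ on $[0,1]$ under the weight $(P^{1-u^k}-1)\mathbf 1\{u\le y\}$. This weight is $1-u^k$ times a non-increasing function. Chebyshev's inequality gives

$$\frac{g^\lambda(y)}{\pi^\lambda(y)}\ge\frac{\int_0^1(1-u^k)e^{-u^k/k}\,du}{\int_0^1(1-u^k)\,du}=\frac{e^{-1/k}}{k/(k+1)}=\frac1{c_k}.\qquad ■$$

Let $y_p^\circ$ be the smallest maximizer of $\pi_p$. The *myopic policy at price $p$* always charges $p$, sets $y_t=a_t\wedge y^\circ_p$, and never banks. Denote its value by $U_n^p$. De Véricourt and Lobo (2005, Corollary 2) show that it is optimal when the price is fixed and banking is impossible.

**Theorem 1** *Assume $A_k$. For every horizon $n\le\infty$,*

$$V_n(a)-a\le c_k\,\big(U_n^p(a)-a\big)$$

*in each of the following cases:*

- *$\mathcal P=\{p\}$ and $a\ge0$;*
- *$\mathcal P$ is arbitrary, $\pi_p(y_p^\circ)=\bar\pi$, and $a\ge y_p^\circ$.*

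**Proof.** If $y_p^\circ=0$, then $V_n(a)=a$ by (2). Otherwise $P=\alpha p>1$, so $p>\max(1,\beta)$. Put $b_t=y_p^\circ\wedge p^ta$.

In the first case every policy has $a_t\le p^ta$. In the second, $\pi_p(b_t)=\bar\pi$. In both, (2) gives $V_n(a)-a\le\sum_{t<n}\alpha^t\pi_p(b_t)$.

Let $D^{(t)}$ be the demand in period $t$. By induction, the myopic capacity is

$$y_t=b_t\wedge\min_{1\le j\le t}p^jD^{(t-j)}.$$

Since $p\ge P$, we have $E\pi_p(y_t)\ge g(b_t)\ge\pi_p(b_t)/c_k$. The result follows from (2). ■

For example, demand proportional to a uniform variable on $[1,2]$, used in the pricing experiments of de Véricourt and Lobo, satisfies $A_4$. Indeed, the condition reduces to $2-u+4u\log u\ge0$ on $(0,1)$, and the minimum of the left side is $2-4e^{-3/4}>0$. For this distribution, once assets cover the newsvendor capacity, banking and dynamic pricing together are worth less than 2.8%.

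# 3 Resource Allocation without Reserves

Theorem 1 does not cover an organization that starts small and changes its price as it grows. Reserves then affect which prices and scales it can reach, so we need a different argument. In this section and in the Appendix, $k=1$ and $c=e/2$.

## 3.1 A one-period comparison

**Lemma 3** *Let $v:[0,\infty)\to\mathbb R$ be non-decreasing and concave, let $D$ be IFRA, and let $P>0$. For all $0\le y\le a$,*

$$E\,v\big(a-y+P(y\wedge D)\big)-v(a)\ \le\ \sup_{0\le s\le a}\Big\{E\,v\big(P(s\wedge cD)\big)-v(s)\Big\}.\tag{5}$$

**Proof.** Write $Q$ for the left side, $\Gamma(s)$ for the expression in braces, and $\Delta$ for its supremum. Then $\Delta\ge\Gamma(0)=0$. If $P\le1$, then $Q\le0$, so assume $P>1$. Let $m$ be the right derivative of $v$.

*Reduction to $y\le y^\circ$.* Put $X_y=P(y\wedge D)-y$. For $y>y^\circ$, the difference $X_y-X_{y^\circ}$ is non-decreasing in $D$ and has nonpositive mean. The factor $m(a+X_{y^\circ})$ is bounded, nonnegative and non-increasing in $D$. By concavity and Chebyshev's inequality,

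$$Ev(a+X_y)-Ev(a+X_{y^\circ})\le E\big[m(a+X_{y^\circ})(X_y-X_{y^\circ})\big]\le0 .$$

Since $y=0$ is trivial, we may assume $0<y\le y^\circ$. Then $D>0$ almost surely. Replacing $v(0)$ by $v(0+)$ changes neither side of (5), so we may also assume that $v$ is continuous.

*A lower bound on $\Delta$.* Let $0<\rho\le y^\circ$ with $c\rho\le a$. Consider the random stake $S=c(\rho\wedge M)$, independent of $D$. By (3), $P(S\wedge cD)$ has the law of $c(P\rho\wedge M)$. Therefore

$$\Delta\ge E\,\Gamma(S)=\int_{c\rho}^{Pc\rho}\Phi(x/c)\,m(x)\,dx.\tag{6}$$

Now set

$$w=a-y,\qquad B=w+P(y\wedge D),\qquad \tau=\frac{w}{P(c-1)}.$$

*Case 1: a large reserve, $\tau\ge y$.* Here $a\ge cy$, so (6) applies with $\rho=y$. Define

$$f_1(x)=\Phi(x/c)\mathbf 1\{cy<x<Pcy\},\qquad f_2(x)=\Pr(B>x)-\mathbf 1\{x<a\}.$$

Then $\Delta\ge\int f_1m$ and $Q=\int f_2m$, with integrals over $(0,\infty)$.

For $x<a$ we have $f_2\le0\le f_1$. For $x>a$ we claim that $f_1\le f_2$. This is clear if $x\ge Pcy$. If $a<x<Pcy$, then $x<w+Py$ and $x-x/c\le P(c-1)y\le w$, so

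$$f_1(x)\le G\big(x/(cP)\big)\le G\big((x-w)/P\big)=f_2(x).$$

Since $m$ is non-increasing, (4) and Lemma 2 give

$$\Delta-Q\ge m(a)\int(f_1-f_2)=m(a)\big(c\,g(y)-\pi(y)\big)\ge0 .$$

*Case 2: a small reserve, $\tau<y$.* Take $s=y+(c-1)\tau$ and $A=P(s\wedge cD)$. Then $a-s=\varepsilon(c-1)\tau\ge0$, and both $A$ and $B$ are at most $Ps$. The inequality $s\wedge cD\ge y\wedge D+(c-1)(\tau\wedge D)$ yields

$$(B-A)^+\le(c-1)P(\tau-D)^+.\tag{7}$$

Let $I(x)=E(x-D)^+$. If $I(\tau)=0$, then $Q\le\Gamma(s)\le\Delta$. Otherwise choose $\rho\in(0,\tau)$ with

$$c\,I(\rho)=(c-1)\,I(\tau).\tag{8}$$

Note that $c\rho<c\tau<s\le a$, so (6) applies.

We first bound the loss from replacing $B$ by $A$. Let $\ell(x)=\Pr(A\le x<B)$. On this event $A<Ps$, so $A=cPD$. Hence $\ell(x)\le F(x/(cP))$. By (7) and (8),

$$\int\ell\le cP\,I(\rho)=\int_0^{Pc\rho}F\big(x/(cP)\big)\,dx .$$

Because $m$ is nonnegative and non-increasing, $\int\ell m$ is largest when the mass of $\ell$ is placed as far left as these constraints allow. Thus

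$$Ev(B)-Ev(A)\le\int\ell m\le\Lambda:=\int_0^{Pc\rho}F\big(x/(cP)\big)m(x)\,dx.\tag{9}$$

Next we bound $\Lambda$ in terms of $\Delta$. Let $K=v(Pc\rho)-v(c\rho)$. Then $\Gamma(c\rho)=K-\Lambda$, so $\Delta+\Lambda-K\ge0$. Put $\phi=g(\rho)/(\varepsilon\rho)$, which is positive by Lemma 2. By (4), $\phi$ is the average of $\Phi$ over $[\rho,P\rho]$. In particular, $\Pr(S=c\rho)\ge\phi$. Applying Chebyshev's inequality to (6) for the first step,

$$\phi K\le E\,\Gamma(S)\le\Delta-\Pr(S=c\rho)(\Delta+\Lambda-K)\le\Delta-\phi(\Delta+\Lambda-K).$$

Hence $\Delta+\Lambda\le\Delta/\phi$. Together with (9) and $v(a)-v(s)\ge(a-s)m(a)$, this gives

$$Q+(a-s)\,m(a)\le\Gamma(s)+\Lambda\le\Delta/\phi .$$

Concavity also gives $Q\le\pi(y)m(a)\le\pi(y^\circ)m(a)$. Therefore

$$Q\left(1+\frac{\varepsilon(c-1)\tau}{\pi(y^\circ)}\right)\le\frac\Delta\phi .$$

Lemma 5, in the Appendix, shows that the factor in parentheses is at least $1/\phi$. Hence $Q\le\Delta$. ■

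## 3.2 The value of banking under dynamic pricing

Lemma 3 turns a concave upper bound for the problem without banking into an upper bound for the joint problem.

**Lemma 4** *Assume $A_1$. Let $u$ be concave, with $u(a)-a$ nonnegative and non-decreasing, and suppose that*

$$u(s)\ge\alpha E\,u\big(p(s\wedge D_p)\big)\qquad\text{for all }s\ge0,\ p\in\mathcal P.\tag{10}$$

*Then $V(a)\le c\,u(a/c)$ for all $a\ge0$.*

**Proof.** The function $u_c(a)=c\,u(a/c)$ has the same properties as $u$, with $cD_p$ in place of $D_p$. Let $v(x)=\alpha u_c(x/\alpha)$. By concavity, $u_c-v$ is non-decreasing.

Fix a price $p$ and put $P=\alpha p$. By (10), for $s\le x$,

$$Ev\big(P(s\wedge cD_p)\big)-v(s)\le u_c(s)-v(s)\le u_c(x)-v(x).$$

Take any $y,z\ge0$ with $x=y+z\le a$. Using $\alpha\beta\le1$ and then Lemma 3 at wealth $x$,

$$\alpha E\,u_c\big(p(y\wedge D_p)+\beta z\big)\le Ev\big(z+P(y\wedge D_p)\big)\le u_c(x).$$

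Moreover, $a-x+u_c(x)\le u_c(a)$. So $V_n\le u_c$ implies $V_{n+1}\le u_c$, by (1). Since $V_0\le u_c$, the result follows. ■

For general demand we allow the organization without a bank one more option. Under *two-price operation* it uses $(p_1,y_1)$ for a fraction $\theta$ of the period and $(p_2,y_2)$ for the rest, all chosen in advance. It pays $\theta y_1+(1-\theta)y_2\le a$, and at the end of the period it receives

$$\theta p_1(y_1\wedge D_{p_1})+(1-\theta)p_2(y_2\wedge D_{p_2}).$$

The joint law of the two demands is arbitrary. Let $\widetilde U_n$ and $\widetilde U$ be the resulting optimal values without banking. The benchmark $V$ remains the one defined by (1).

**Theorem 2** *Assume that demand is IFRA at every price. If $U$ is concave, then for all $a\ge0$,*

$$V(a)\le\frac e2\,U\!\left(\frac{2a}e\right)\qquad\text{and}\qquad V(a)-a\le\frac e2\,\big(U(a)-a\big).\tag{11}$$

*Whether or not $U$ is concave, both inequalities hold with $\widetilde U$ in place of $U$.*

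**Proof.** The second inequality follows from the first, because $U(a)-a$ and $\widetilde U(a)-a$ are non-decreasing. By monotone convergence $U$ satisfies (10). If $U$ is concave, Lemma 4 applies with $u=U$.

In general, define $u_0(a)=a$ and

$$h_n(y)=\sup_p\alpha E\,u_n\big(p(y\wedge D_p)\big),\qquad u_{n+1}(a)=a+\sup_{0\le y\le a}\big\{\hat h_n(y)-y\big\},$$

where $\hat h_n$ is the least concave majorant of $h_n$ on $[0,\infty)$. By induction the $u_n$ are concave, increase with $n$, and are at most $a+\bar\pi/(1-\alpha)$. Their limit $u$ satisfies the hypotheses of Lemma 4.

In one dimension, $\hat h_n(y)$ is the supremum of $\theta h_n(y_1)+(1-\theta)h_n(y_2)$ over two-point mixtures with mean $y$. Since $u_n$ is concave, the corresponding two-price operation is worth at least as much as such a mixture. Hence $u_n\le\widetilde U_n$ by induction, and $V(a)\le c\,u(a/c)\le c\,\widetilde U(a/c)$. ■

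In the two demand models of de Véricourt and Lobo, one price per period is enough. They prove concavity for a fixed price, and for constant elasticity when the generalized failure rate is everywhere at least the inverse of the elasticity. The latter condition excludes supports that reach zero, so we need a version for IFRA noise.

**Proposition 1** *Assume $A_1$. Then $U$ is concave, and so (11) holds, if $\mathcal P$ is a single price, or if $\mathcal P=(0,\infty)$ and $D_p=p^{-b}\Theta$ with $b>1$.*

**Proof.** Suppose that $U_n$ is concave, and let $h(y)=\sup_p\alpha EU_n(p(y\wedge D_p))$. Since $U_{n+1}(a)=a+\sup_{y\le a}\{h(y)-y\}$, it suffices to show that $h$ is concave. For a single price this is immediate.

In the second case we may assume $\Theta>0$ almost surely. Let $F=1-G$ be its distribution function, and put $\eta=1-1/b$. In terms of the stocking factor $\xi=yp^b$ (Petruzzi and Dada 1999), revenue is $y^\eta X_\xi$, where $X_\xi=\xi^{-\eta}(\xi\wedge\Theta)$. The recursion

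$$U_{n+1}(e^x)=\sup_{\sigma\in[0,1],\,\xi>0}\big\{(1-\sigma)e^x+\alpha EU_n(\sigma^\eta e^{\eta x}X_\xi)\big\}$$

shows by induction that every $U_n(e^x)$ is convex in $x$.

Let $\xi_0=\inf\{\xi:F(\xi)\ge1/b\}$. For $\xi<\xi_0$, the variable $\log X_{\xi_0}-\log X_\xi$ is non-decreasing in $\Theta$. Its mean is at least $(\Pr(\Theta\ge\xi_0)-\eta)\log(\xi_0/\xi)\ge0$. Apply the tangent inequality for the non-decreasing convex function $x\mapsto U_n(y^\eta e^x)$ at $\log X_\xi$, and then Chebyshev's inequality. This shows that $\xi_0$ is at least as good as $\xi$. We may therefore restrict attention to $\xi\ge\xi_0$.

On that range $H=-\log G\ge1/b$. For $\xi'>\xi$ with $H(\xi)$ finite, IFRA gives

$$H(\xi')-H(\xi)\ge H(\xi)(\xi'/\xi-1)\ge b^{-1}\log(\xi'/\xi).$$

So $\xi^{1/b}G(\xi)$ is non-increasing, which means that $E(\xi\wedge\Theta)$ is concave in $\xi^\eta$. Since $xf(1/x)$ is concave whenever $f$ is, $EX_\xi$ is concave in $\xi^{-\eta}$.

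Now take two decisions $(y_i,\xi_i)$ and weights $\theta_i$ with $\bar y=\sum\theta_iy_i>0$. Their average revenue is $CY$, where $C=\sum\theta_iy_i^\eta\le\bar y^\eta$ and $Y=\sum w_iX_{\xi_i}$ with $w_i=\theta_iy_i^\eta/C$. Define $\xi$ by $\xi^{-\eta}=\sum w_i\xi_i^{-\eta}$. Then $EX_\xi\ge EY$. On $\{\Theta\le\xi\}$ we have $X_\xi\ge Y$, and elsewhere $X_\xi$ equals its upper bound $\xi^{1-\eta}$. By concavity, with $U_n'$ the right derivative,

$$U_n(CX_\xi)-U_n(CY)\ge C\,U_n'(C\xi^{1-\eta})\,(X_\xi-Y).$$

Taking expectations gives

$$EU_n(\bar y^\eta X_\xi)\ge EU_n(CY)\ge\sum\theta_iEU_n(y_i^\eta X_{\xi_i}).$$

Hence $h$ is concave. ■

# 4 Worst Cases

## 4.1 The Value of Banking at a Fixed Price

**Proposition 2** *Let $\beta=1$, let the price be fixed, and let demand have a continuous distribution with $F(x)/x^k\to1$ as $x\to0$. The supremum of $V(a)/U(a)$ over the price, the discount factor and the initial assets is at least $c_k$.*

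**Proof.** Fix $p=1+\varepsilon$, and define $\pi$, $y^\circ$ and $g$ as in Section 2.2 with $P=p$. Every policy without banking satisfies $y_t\le\min_{1\le j\le t}p^jD^{(t-j)}$. Since $\pi_p\le\pi$, (2) gives, for every fixed $a$,

$$\limsup_{\alpha\to1}\,(1-\alpha)U(a)\le g(y^\circ).$$

Now fix $\delta\in(0,1)$. With banking, offer capacity $y^\circ$, spend $(1-\delta)\pi(y^\circ)$ on the mission, and bank the rest, for as long as this is feasible. Assets follow a random walk with positive drift. For $a$ large enough, independently of $\alpha$, the policy stays feasible forever with probability at least $1-\delta$. Hence $(1-\alpha)V(a)\ge(1-\delta)^2\pi(y^\circ)$. The supremum in question is therefore at least $\pi(y^\circ)/g(y^\circ)$.

As $\varepsilon\to0$, we have $F(y^\circ)=\varepsilon/p$ and $(y^\circ)^k\sim\varepsilon$. For $u\in(0,1)$,

$$\frac{pG(uy^\circ)-1}{\varepsilon}\to1-u^k,\qquad-\log\Phi(uy^\circ)\sim\frac{(uy^\circ)^k}{p^k-1}\to\frac{u^k}k .$$

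By (4), dominated convergence and the integral in Lemma 2, $g(y^\circ)/\pi(y^\circ)\to1/c_k$. ■

Weibull demand of shape $k$ shows that every constant in Theorem 1 is sharp. Uniform demand on $[0,1]$ shows that $e/2$ is sharp in both inequalities of Theorem 2. Since $c_k\to\infty$ as $k\to0$, no constant works for all demand distributions.

## 4.2 The Value of Banking under Increasing Returns

**Proposition 3** *With $\beta=1$, two available prices, deterministic demand and one price per period, $V(1)/U(1)$ can be arbitrarily large.*

**Proof.** Let demand be $1/2$ at price $2$, and $N=\alpha^{-2n}$ at price $\alpha^{-2}$. Without banking, $a_{t+1}\le\max(1,\alpha^{-2}a_t)$, so $a_t\le\alpha^{-2t}$. By (2),

$$U(1)\le1+\sum_{t\ge0}\alpha^t\Big[1+(\alpha^{-1}-1)(\alpha^{-2t}\wedge N)\Big]\le1+\frac1{1-\alpha}+2\alpha^{-n-1}.$$

With banking, sell at price $2$ for $i$ periods and save the profits, reaching assets $1+i/2$. Then invest everything at price $\alpha^{-2}$ for $j$ periods, where $j$ is the largest integer with $(1+i/2)\alpha^{-2j}\le N$, and spend the proceeds. For large $n$ this gives

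$$V(1)\ge\alpha^{i-j}(1+i/2)\ge\alpha^{i+1-n}\sqrt{1+i/2}.$$

Let $n\to\infty$, then $\alpha\to1$, and then $i\to\infty$. ■

Here the bank lets the organization save its way from a small high-margin market into a large low-margin one. Deterministic demand is IFRA, so the first part of Theorem 2 is false if its concavity hypothesis is simply dropped.

# 5 Extensions and Future Research

## 5.1 Other Demand Functions

Diminishing returns in expected revenue rule out the preceding example and give a constant bound with one price per period. The proof uses a deterministic relaxation, in the manner of Gallego and van Ryzin (1994).

**Proposition 4** *Assume $A_1$. Suppose that $R(y)=\max_p pE(y\wedge D_p)$ is attained and concave, and that $\alpha R(y)-y$ has a smallest maximizer $y^*$. Then for all $n\le\infty$ and $a\ge0$,*

$$V_n(a)-a\le\frac2{1-e^{-2}}\,\big(U_n(a)-a\big).$$

**Proof.** We may assume $a,y^*>0$. Let $\tilde\pi(x)=\alpha R(x\wedge y^*)-x\wedge y^*$, which is concave and non-decreasing. Define $\bar y_0=a\wedge y^*$ and $\bar y_{t+1}=R(\bar y_t)\wedge y^*$.

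For any policy, Jensen's inequality gives $E\pi_{p_t}(y_t)\le\tilde\pi(Ea_t)$ and $\alpha Ea_{t+1}\le Ea_t+\tilde\pi(Ea_t)$. Since $R(y^*)\ge y^*$, induction gives $Ea_t\wedge y^*\le\bar y_t$. Thus $V_n(a)-a\le\sum_{t<n}\alpha^t\tilde\pi(\bar y_t)$.

Consider the policy that charges a price $p_t$ attaining $R(\bar y_t)$, sets $y_t=a_t\wedge\bar y_t$, and never banks. Since $\tilde\pi$ is strictly increasing on $[0,y^*]$, we have $\bar y_t\le y^\circ_{p_t}$. Let $Z$ be the minimum of $1$ and an exponential variable of rate $2$. We claim that $y_t\succeq\bar y_tZ$. This holds at $t=0$.

Assume the claim at $t$. Take $\lambda$ from Lemma 1 at $\bar y_t$, and let $\mu=E(\bar y_t\wedge D_{p_t})\le\bar y_t$. The inequality $1-e^{-x}\le2x/(2+x)$ gives $2/\bar y_t+\lambda\le2/\mu$. With $W_\lambda$ independent of $Z$, it follows that

$$y_t\wedge D_{p_t}\succeq\bar y_tZ\wedge W_\lambda\succeq\mu Z .$$

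So $a_{t+1}\succeq R(\bar y_t)Z$, which proves the claim at $t+1$. Finally, concavity of $\pi_{p_t}$ gives

$$E\pi_{p_t}(y_t)\ge\frac{Ey_t}{\bar y_t}\,\tilde\pi(\bar y_t)\ge\frac{1-e^{-2}}2\,\tilde\pi(\bar y_t).$$

The result follows from (2). ■

The proposition covers $D_p=\gamma(p)\Theta$ when $\gamma$ is linear, exponential or logit and $\Theta$ is continuous with increasing failure rate. To see this, let $p(d)$ be the inverse of $\gamma$ and let $G$ be the tail of $\Theta$, so that

$$R(y)=\max\{d\,p(d)\,E(\xi\wedge\Theta):d\xi=y\}.$$

The elasticity of $\gamma$ strictly increases with price, so $\log(d\,p(d))$ is strictly concave in $\log d$. Also, $\log E(\xi\wedge\Theta)$ is concave in $\log\xi$, because the reciprocal of its slope is $\int_0^1G(\sigma\xi)/G(\xi)\,d\sigma$, which is non-decreasing. The optimal $d$ and $\xi$ are therefore both non-decreasing in $y$. By the envelope theorem, $R'(y)=p(d)G(\xi)$ is non-increasing.

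## 5.2 Open Questions

We do not know whether the constant in Proposition 4 can be lowered to $e/2$. Nor do we know whether Theorem 2 holds over finite horizons, or with $c_k$ in place of $e/2$ under $A_k$. Our worst cases have a fixed price, so the best constant for constant-elasticity demand alone may be smaller. Finally, all our results assume linear social returns. With decreasing returns, reserves also smooth mission spending, and their value calls for a separate analysis.

# 6 Conclusion

We have bounded the joint pricing, capacity and banking problem by the simpler problem without banking. For IFRA demand over an infinite horizon, with a fixed price or constant elasticity, an organization that holds no reserves secures at least $2/e\approx73.6\%$ of the optimal impact. A market 36% larger makes up the whole difference. With two prices per period, the same holds however demand depends on price.

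In our worst cases, margins are thin, the organization is patient, and demand can fall close to zero. Such an organization recovers slowly from a bad period, and reserves can add more than a third to its impact. When very low demand is rare, as under $A_4$, an organization that can already afford its newsvendor capacity gains less than 3% from reserves and dynamic pricing together.

# A Appendix

We use the notation of Section 2.2, with $c=e/2$ and $I(x)=E(x-D)^+$.

**Lemma 5** *Let $D$ be IFRA, and let $0<\rho<\tau\le y^\circ$ satisfy $cI(\rho)=(c-1)I(\tau)>0$. Then*

$$\left(\frac{\varepsilon\rho}{g(\rho)}-1\right)\pi(y^\circ)\le\varepsilon(c-1)\tau .$$

**Proof.** Let $J(x)=x-1+e^{-x}$, so that $E(x-W_\lambda)^+=J(\lambda x)/\lambda$. Let $\kappa=\sqrt{1-2/e}$, and note that $\kappa>1/2$ and $I(\rho)=\kappa^2I(\tau)$.

*Reduction to exponential demand.* Apply Lemma 1 at $\tau$. The resulting rate $\lambda$ is positive, $t=\lambda\tau\le L$, and $I(\tau)=J(t)/\lambda$. Since $y^\circ\ge\tau$,

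$$\pi(y^\circ)\le\max_x\pi^\lambda(x)=(\varepsilon-L)/\lambda .$$

Define $r>0$ by $J(r)=\kappa^2J(t)$. Then $J(r)/\lambda=I(\rho)\le J(\lambda\rho)/\lambda$. So $\lambda\rho\ge r$, and $I(\rho)/\rho\le J(r)/r$.

Apply Lemma 1 again at $\rho$, obtaining a rate $\lambda'>0$, and put $r'=\lambda'\rho$. Then $J(r')/r'=I(\rho)/\rho$. As $J(x)/x$ is strictly increasing, $r'\le r$. By (4),

$$g(\rho)\ge\int_\rho^{P\rho}e^{-\lambda'x/\varepsilon}dx=\varepsilon\rho\,e^{-r'/\varepsilon}\,\frac{1-e^{-r'}}{r'}\ge\varepsilon\rho\,e^{-r/\varepsilon}\,\frac{1-e^{-r}}r .$$

With $\theta=L/\varepsilon\in(0,1)$, it therefore suffices to prove

$$\frac{1-\theta}t\left(e^{r/\varepsilon}\frac r{1-e^{-r}}-1\right)\le c-1.\tag{12}$$

*Two bounds on $r$.* The function $J(x)/x^2=\int_0^1(1-u)e^{-xu}du$ is decreasing. Hence $J(\kappa t)\ge\kappa^2J(t)=J(r)$, and

$$r\le\kappa t.\tag{13}$$

Next let

$$r_0(t)=\log\frac{t}{1-e^{-t}},\qquad \zeta=\frac1{1-e^{-t}}-\frac1t .$$

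Then $r_0(0+)=0$, $r_0'=1-\zeta$, and $1-e^{-r_0}=J(t)/t=(1-e^{-t})\zeta$. Thus

$$\frac d{dt}J(r_0(t))=(1-e^{-t})\,\zeta(1-\zeta)\le\tfrac14J'(t).$$

It follows that $J(r_0)\le J(t)/4\le J(r)$. So $r\ge r_0$, that is, $1-e^{-r}\ge J(t)/t$. Consequently,

$$\frac r{1-e^{-r}}=1+\frac{J(r)}{1-e^{-r}}\le1+\kappa^2t.\tag{14}$$

*Proof of (12).* By (13), $r/\varepsilon\le\kappa\theta\,t/L\le\kappa\theta$. Convexity of the exponential gives $e^{r/\varepsilon}-1\le(t/L)(e^{\kappa\theta}-1)$. Also,

$$\frac{1-\theta}L=\frac1L-\frac1{e^L-1}\le\frac12 .$$

Using (14), the left side of (12) is therefore at most

$$\frac{e^{\kappa\theta}-1}2+(1-\theta)\kappa^2e^{\kappa\theta}
=\frac{e^{\kappa\theta}\big(1+2\kappa^2(1-\theta)\big)-1}2
\le\frac{e^{\kappa\theta+2\kappa^2(1-\theta)}-1}2\le\frac{e^{2\kappa^2}-1}2,$$

where the last step uses $\kappa\le2\kappa^2$. Finally, $e^{2\kappa^2}=e^{2-4/e}<1.70<e-1$. The bound is thus less than $(e-2)/2=c-1$. ■
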